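\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\title{\bf An elementary proof of the optimality of the $f$-GAN-Bridge estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $f$-GAN-Bridge estimator of \citet{xing} estimates a ratio of normalizing constants after transforming one of the two densities. Its main theorem says that the transformation selected by a certain min-max problem minimizes the relative mean square error (RMSE) to first order. We give a short proof that uses neither convex duality nor the asymptotic theory of Bridge sampling. Completing a square solves the inner maximization. An exact identity then writes the error of the optimal Bridge estimator as a ratio of two sums, and the same second moment controls both. We also prove consistency of the accompanying error estimator without a compactness assumption, and determine when the first order RMSE is the leading term of the exact RMSE.
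\end{abstract}

\section{Introduction}

Bayes factors and free energy differences are both determined by a ratio $r=Z_1/Z_2$, where $Z_i$ normalizes a function $\tilde q_i$ that can be evaluated pointwise. Bridge sampling \citep{bennett,mengwong} estimates $r$ from draws of the densities $q_i=\tilde q_i/Z_i$. It is accurate when these densities overlap well, so it pays to move $q_1$ towards $q_2$ by a transformation that preserves $Z_1$.

\citet{xing} chooses the transformation by solving a min-max problem of $f$-GAN type \citep{nowozin}. The main theorem of that paper, its Proposition 3, states that a solution has the smallest first order RMSE in the candidate family. The proof has three inputs. The first identifies the weighted harmonic divergence as an $f$-divergence \citep{wang}. The second is the variational representation of $f$-divergences through convex conjugates, with its equality case \citep{nguyen10}. The third is the theory of \citet{mengwong}, which finds the error of an estimator that uses the unknown $r$ and then transfers it to the computable estimator $\hat r_{opt}$.

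In this paper we prove the theorem without these inputs. Label each draw by the sample it came from, and predict the label by its conditional probability. Up to constants, the min-max objective is the expected sum of squared residuals of this prediction, while the error of $\hat r_{opt}$ is to first order the sum of the residuals. This explains why optimizing one optimizes the other.

\subsection{Summary of our contributions}

Our main contribution is a complete proof of the theorem from the two algebraic identities \eqref{balance} and \eqref{odds} below. The key step is the deterministic statement
\[
 \frac{\hat r_{opt}}{r}-1=\frac NM,\qquad |M-B|\le |N|,
\]
where $N$ and $B$ are sums of independent bounded terms evaluated at the true $r$. With it, the error formula for $\hat r_{opt}$ needs no preliminary consistency proof, no Taylor expansion of the estimating equation and no uniform law of large numbers. The formula itself and the completion of the square are known; Section \ref{sec:related} gives the credits.

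Section \ref{sec:bridge} fixes the setting. Section \ref{sec:ls} states the two steps of the argument, and Section \ref{sec:opt} states the theorem and the consistency result. Section \ref{sec:concl} discusses their scope. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:exact}, on the exact RMSE, is not needed for them.

\section{Bridge sampling and related works}\label{sec:bridge}

Let $q_1,q_2$ be probability densities with respect to a measure $\mu$, both positive on a common support $\Omega$, as in \citet{xing}. We do not need continuity. Integrals are over $\Omega$ with respect to $\mu$, and $E_i$ is expectation under $q_i$. The draws from $q_i$ are $\{\omega_{ij}\}_{j=1}^{n_i}$, and the \emph{i.i.d.\ assumption} means that all draws are independent. Put
\[
 n=n_1+n_2,\qquad s_i=n_i/n,\qquad k=s_1s_2n=(n_1^{-1}+n_2^{-1})^{-1}.
\]

\begin{definition}[Bridge estimators]
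For a function $\alpha$ such that $\alpha q_1q_2$ is integrable with nonzero integral, let
\[
 \hat r_\alpha=\frac{n_2^{-1}\sum_j(\alpha\tilde q_1)(\omega_{2j})}{n_1^{-1}\sum_j(\alpha\tilde q_2)(\omega_{1j})}.
\]
The optimal Bridge estimator $\hat r_{opt}$ is the positive fixed point of the Meng--Wong iteration $t\mapsto\hat r_{\alpha_t}$, where $\alpha_t=(s_1\tilde q_1+s_2t\tilde q_2)^{-1}$.
\end{definition}

The RMSE of an estimator $\hat r$ is $E(\hat r/r-1)^2$. The theorem concerns its first order approximation, which as usual is the mean square of the linear part of the error.

\begin{definition}[First order RMSE]
Let $n\to\infty$ with $s_1,s_2$ fixed, under the i.i.d.\ assumption. Suppose that $\hat r/r-1=\xi\,(1+o_p(1))$, where
\[
 \xi=n_2^{-1}\sum_j g_2(\omega_{2j})-n_1^{-1}\sum_j g_1(\omega_{1j})
\]
has mean zero and $g_1,g_2$ do not depend on $n$. The first order RMSE is $RE_1^2(\hat r)=E\xi^2$.
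\end{definition}

When it is finite, $nRE_1^2(\hat r)$ is the variance of the limiting normal law of $\sqrt n(\hat r/r-1)$, by the central limit theorem. Appendix \ref{app:exact} shows that the exact RMSE of $\hat r_{opt}$ equals $RE_1^2(\hat r_{opt})+o(1/n)$ unless it is infinite at every sample size.

\subsection{Earlier arguments}\label{sec:related}

Transforming the densities before bridging is the idea of Warp Bridge sampling \citep{mengschilling,wang}. The view of $\hat r_{opt}$ as a classifier goes back to \citet{geyer}. The square we complete is the classical decomposition of the score of \citet{brier}. For equal weights, the link between squared loss and the harmonic (or triangular) divergence appears in \citet{nguyen09}. \citet[Eq.~(18)]{hahn} have the case $t=r$ of our Proposition \ref{prop:square}, and \citet{martino} derives a Bridge estimator from the squared loss.

The error formula in Proposition \ref{prop:ratio} is due to \citet{bennett} and \citet{mengwong}. The closest recent treatment is by \citet{micaletto}, whose Lemma 3 records the same mean and variance for $N$. That paper converts the distribution of the estimator into the sign of the estimating function, bounds the moments of that function at shifted parameter values, and applies the Bernstein and Berry--Esseen inequalities. It obtains finite sample conclusions stronger than ours. Our argument takes moments only at the true parameter. The bound $|M-B|\le|N|$ that allows this is akin to the self-concordance of the logistic loss \citep{bach}; we have not found it in the literature in this form.

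\section{Bridge estimators and least squares}\label{sec:ls}

For a weight $\pi\in(0,1)$ and a trial value $t>0$ of $r$, define
\[
 p_t=\frac{\pi t\tilde q_2}{(1-\pi)\tilde q_1+\pi t\tilde q_2},\qquad
 p=p_r=\frac{\pi q_2}{(1-\pi)q_1+\pi q_2},\qquad
 h=\frac{q_1q_2}{(1-\pi)q_1+\pi q_2}.
\]
At each point of $\Omega$, $p_t$ increases continuously and strictly from $0$ to $1$ as $t$ runs over $(0,\infty)$. The two identities we use are
\begin{gather}
 \frac{p\,q_1}{\pi}=h=\frac{(1-p)\,q_2}{1-\pi},\label{balance}\\
 p_t-p=(t/r-1)\,p\,(1-p_t).\label{odds}
\end{gather}
The first is immediate. For the second, the odds of $p_t$ are proportional to $t$, so $p_t(1-p)=(t/r)\,p(1-p_t)$; now subtract $p(1-p_t)$ from both sides.

\subsection{The objective as a squared error}

\begin{definition}[Harmonic divergence and objective]
The weighted harmonic divergence is $H_\pi(q_1,q_2)=1-\int h$, which is less than $1$. The objective of \citet{xing} is
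\[
 G(t;\pi)=1-\frac{E_1\,p_t^2}{\pi}-\frac{E_2(1-p_t)^2}{1-\pi}.
\]
\end{definition}

\begin{proposition}[Completing the square]\label{prop:square}
For every $t>0$,
\begin{equation}\label{gap}
 H_\pi(q_1,q_2)-G(t;\pi)=\int(p_t-p)^2\Big(\frac{q_1}{\pi}+\frac{q_2}{1-\pi}\Big).
\end{equation}
Hence $G(r;\pi)=H_\pi(q_1,q_2)$, and $G(t;\pi)$ decreases strictly as $t$ moves away from $r$ in either direction.
\end{proposition}

The proof is in Appendix \ref{app:proofs}. Identity \eqref{gap} gives both the variational lower bound and its equality case.

\subsection{The error of $\hat r_{opt}$ as a ratio}

Now take $\pi=s_2$, and set
\[
 H=H_{s_2}(q_1,q_2),\qquad m=k(1-H),\qquad
 N=\sum_{j=1}^{n_2}\big(1-p(\omega_{2j})\big)-\sum_{j=1}^{n_1}p(\omega_{1j}).
\]
If the two samples carry labels $0$ and $1$, then $N$ is the sum of the residuals of the predictor $p$.

\begin{proposition}[Error of $\hat r_{opt}$]\label{prop:ratio}
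The fixed point $\hat r_{opt}$ exists and is unique. Under the i.i.d.\ assumption there is a random variable $M>0$ such that
\begin{equation}\label{ratio}
 \frac{\hat r_{opt}}r-1=\frac NM,\qquad EN=0,\qquad EN^2=mH,\qquad E(M-m)^2\le4m .
\end{equation}
As $n_1,n_2\to\infty$ at any relative rate, both $\hat r_{opt}/r-1$ and $\log\hat r_{opt}-\log r$ have the form $(N/m)(1+o_p(1))$. In particular,
\begin{equation}\label{formula}
 RE_1^2(\hat r_{opt})=\frac Hm=\frac1{s_1s_2n}\Big(\frac1{1-H}-1\Big).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:proofs}. Note that \eqref{ratio} holds at every sample size, and its moment bounds depend on the densities only through $H$.

\section{Optimality of the $f$-GAN-Bridge estimator}\label{sec:opt}

\subsection{The min-max problem}

Let $\{T_\phi\}$ be any family of transformations of $\Omega$. We assume that $T_\phi$ sends $q_1$ to a positive density $q_1^{(\phi)}=\tilde q_1^{(\phi)}/Z_1$. Replacing $\tilde q_1$ by $\tilde q_1^{(\phi)}$ and $\omega_{1j}$ by $T_\phi(\omega_{1j})$ defines $G(\phi,t;\pi)$, $\hat r_\alpha^{(\phi)}$ and $\hat r_{opt}^{(\phi)}$, and leaves $r$ unchanged. A pair $(\phi^*,t^*)$ solves
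\begin{equation}\label{minmax}
 \min_\phi\max_{t>0}G(\phi,t;s_2)
\end{equation}
if $\phi^*$ minimizes the inner maximum and $t^*$ attains it at $\phi^*$. The idealized $f$-GAN-Bridge estimator is then $\hat r_{opt}^{(\phi^*)}$.

\begin{proposition}[Main theorem; \citealp{xing}]\label{prop:main}
Let $(\phi^*,t^*)$ solve \eqref{minmax}.
\begin{enumerate}
\item[(i)] We have $t^*=r$ and $G(\phi,t^*;s_2)=H_{s_2}(q_1^{(\phi)},q_2)$ for every $\phi$. The parameter $\phi^*$ minimizes this divergence.
\item[(ii)] Under the i.i.d.\ assumption, $\phi^*$ minimizes $RE_1^2(\hat r_{opt}^{(\phi)})$. The minimum is $k^{-1}\{(1-G(\phi^*,t^*;s_2))^{-1}-1\}$.
\item[(iii)] Under the same assumption, $RE_1^2(\hat r_{opt}^{(\phi^*)})\le RE_1^2(\hat r_\alpha^{(\phi)})$ for every $\phi$ and every admissible $\alpha$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:proofs}. Parts (i) and (ii) contain all of Proposition 3 of \citet{xing}. Part (iii) adds the comparison with other choices of $\alpha$, by the Cauchy--Schwarz argument of \citet{mengwong}.

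\subsection{Estimating the divergence}

Let $\hat G(t;\pi)$ be $G(t;\pi)$ with $E_1,E_2$ replaced by sample means. Proposition 1 of \citet{xing} also shows that maximizing $\hat G$ over a compact interval containing $r$ estimates $r$ and $H_\pi$ consistently, using the uniform law of \citet{jennrich}. Monotonicity of $p_t$ removes the need for both that law and the interval.

\begin{proposition}[Consistency]\label{prop:cons}
Fix $\pi\in(0,1)$ and a set $I\subseteq(0,\infty)$ containing $r$. Suppose each sample satisfies the weak law of large numbers for bounded functions. As $n_1,n_2\to\infty$, $\sup_{t\in I}\hat G(t;\pi)\to H_\pi(q_1,q_2)$ in probability, and any maximizer $\hat r_\pi$ over $I$ tends to $r$ in probability. A maximizer exists if $I$ is compact or $I=(0,\infty)$.
\end{proposition}

The proof is in Appendix \ref{app:proofs}. For fixed $s_2$, substituting the maximum for $H$ in \eqref{formula} gives a consistent estimator of $nRE_1^2(\hat r_{opt})$. The case $I=(0,\infty)$ is the one used in Algorithm 2 of \citet{xing}.

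\section{Conclusion}\label{sec:concl}

The optimality of the $f$-GAN-Bridge estimator comes down to one number. The smallest expected sum of squared residuals is $m=k(1-\max_tG(t;s_2))$, and the first order RMSE is $m^{-1}-n_1^{-1}-n_2^{-1}$. Problem \eqref{minmax} makes $m$ as large as possible.

\subsection{Limitations and future works}

Like the original theorem, Proposition \ref{prop:main} concerns an exact solution of the population problem and independent draws. It does not cover gradient training or the penalized objective used in practice. The identity in \eqref{ratio} and the bound $|M-B|\le|N|$ hold for arbitrary draws, so an analysis of Markov chain samples would need only the behaviour of the two sums $N$ and $B$.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:square}]
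Put $d=p_t-p$ and $w=q_1/\pi+q_2/(1-\pi)$. By \eqref{balance},
\[
 (p+d)^2\frac{q_1}\pi+(1-p-d)^2\frac{q_2}{1-\pi}
 =h(p+2d)+h(1-p-2d)+d^2w=h+d^2w .
\]
Integrating gives \eqref{gap}. At every point of $\Omega$, $|d|$ vanishes at $t=r$ and increases strictly as $t$ moves away from $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
A sum without indices runs over all $n$ draws.

\emph{The ratio.} Since $n_1s_2=n_2s_1$, we have
$\hat r_{\alpha_t}=t\sum_j(1-p_t(\omega_{2j}))/\sum_jp_t(\omega_{1j})$.
Thus $t$ is a fixed point exactly when $\sum p_t=n_2$. This equation has one solution, because its left side increases continuously and strictly from $0$ to $n$. Write $\hat p$ for $p_t$ at $t=\hat r_{opt}$, and put
\[
 M=\sum p(1-\hat p),\qquad B=\sum p(1-p).
\]
Summing \eqref{odds} gives
\[
 N=n_2-\sum p=\sum(\hat p-p)=(\hat r_{opt}/r-1)\,M .
\]
The differences $\hat p-p$ all have the same sign, and $0<p<1$. Therefore
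\begin{equation}\label{key}
 |M-B|=\Big|\sum p\,(\hat p-p)\Big|\le\Big|\sum(\hat p-p)\Big|=|N| .
\end{equation}

\emph{The moments.} Let $e_{1j}=p(\omega_{1j})$ and $e_{2j}=1-p(\omega_{2j})$. These are independent and lie in $(0,1)$, and
\[
 N=\sum_je_{2j}-\sum_je_{1j},\qquad B=\sum e_{ij}(1-e_{ij}).
\]
Multiplied by $k$, identity \eqref{balance} reads $n_1q_1p=kh=n_2q_2(1-p)$. Hence
\[
 Ee_{ij}=\frac m{n_i},\qquad \sum Ee_{ij}^2=\int kh\,\{p+(1-p)\}=m .
\]
It follows that
\begin{align*}
 EN&=0,& EN^2&=m-\frac{m^2}{n_1}-\frac{m^2}{n_2}=mH\le m,\\
 EB&=2m-m=m,& \operatorname{Var}B&\le\sum Ee_{ij}^2=m .
\end{align*}
By \eqref{key}, $E(M-m)^2\le2EN^2+2\operatorname{Var}B\le4m$. This proves \eqref{ratio}.

\emph{The limit.} We have $k\ge\min(n_1,n_2)/2$ and $h\ge\min(q_1,q_2)>0$, so $m=k\int h\to\infty$. By Chebyshev's inequality, $M/m\to1$ and $N/m\to0$ in probability. Thus $N/M$ and $\log(1+N/M)$ both have the form $(N/m)(1+o_p(1))$. Finally, $N/m$ is a difference of sample means of functions that depend on $n_1,n_2$ only through $s_2$, and $E(N/m)^2=H/m$.
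\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $H(\phi)=H_{s_2}(q_1^{(\phi)},q_2)$. Every pair $(\tilde q_1^{(\phi)},\tilde q_2)$ has the same ratio $r$. By Proposition \ref{prop:square}, the inner maximum in \eqref{minmax} equals $H(\phi)$ and is attained only at $t=r$. This is (i). The right side of \eqref{formula} increases with $H$, which gives (ii).

For (iii), fix $\phi$ and drop it from the notation. Rescale $\alpha$ so that $\int\alpha q_1q_2=1$. Let $U$ be the mean of $\alpha q_1$ over the second sample, and $V$ the mean of $\alpha q_2$ over the first. Then $EU=EV=1$, $V\to1$ in probability, and $\hat r_\alpha/r-1=(U-V)/V$. Allowing the value $+\infty$, we get
\[
 RE_1^2(\hat r_\alpha)=\frac{E_2(\alpha q_1)^2-1}{n_2}+\frac{E_1(\alpha q_2)^2-1}{n_1}
 =\frac1k\Big(\int\frac{(\alpha q_1q_2)^2}{h}-1\Big).
\]
By Cauchy--Schwarz the last integral is at least $1/\int h=1/(1-H)$. So $RE_1^2(\hat r_\alpha)\ge RE_1^2(\hat r_{opt})$, and (ii) finishes the proof.
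\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
We use the grid argument familiar from the Glivenko--Cantelli theorem. The functions $F_1(t)=E_1p_t^2$ and $F_2(t)=1-E_2(1-p_t)^2$ increase continuously from $0$ to $1$, as do their sample versions $\hat F_i$. For each $i$ and each integer $K\ge2$, choose $t_l$ with $F_i(t_l)=l/K$ for $0<l<K$. Monotonicity gives
\[
 \sup_{t>0}|\hat F_i(t)-F_i(t)|\le\frac1K+\max_l|\hat F_i(t_l)-F_i(t_l)| .
\]
The law of large numbers now shows that $\Delta=\sup_{t>0}|\hat G(t;\pi)-G(t;\pi)|\to0$ in probability. By Proposition \ref{prop:square},
\[
 \Big|\sup_{t\in I}\hat G(t;\pi)-H_\pi\Big|\le\Delta,\qquad G(\hat r_\pi;\pi)\ge H_\pi-2\Delta .
\]
For any $c>1$, the second inequality forces $r/c<\hat r_\pi<cr$ once $2\Delta$ is below the positive number $H_\pi-\max\{G(r/c;\pi),G(cr;\pi)\}$.

For existence, note that $\hat G$ extends continuously to $[0,\infty]$. Near $0$ it equals $\hat G(0;\pi)+at+O(t^2)$ with $a>0$, and near $\infty$ it equals $\hat G(\infty;\pi)+b/t+O(t^{-2})$ with $b>0$. So neither endpoint is a maximizer.
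\end{proof}

\section{The exact RMSE of $\hat r_{opt}$}\label{app:exact}

Formula \eqref{formula} is often written as an expansion of the RMSE with remainder $o(1/n)$. Here we determine when that expansion holds for the exact expectation.

\begin{proposition}[Exact and first order RMSE]\label{prop:exact}
Make the i.i.d.\ assumption. If $E_1(q_1/q_2)^\varepsilon<\infty$ for some $\varepsilon>0$, then as $n\to\infty$ with $s_1,s_2$ fixed,
\[
 E(\hat r_{opt}/r-1)^2=RE_1^2(\hat r_{opt})+o(1/n).
\]
Otherwise $E(\hat r_{opt}/r-1)^2=\infty$ for all $n_1,n_2\ge1$.
\end{proposition}

\begin{proof}
Put $x=\hat r_{opt}/r$ and $L=s_1q_1/(s_2q_2)$, so that $\hat p=x/(x+L)$.

Suppose the moment is finite, and fix an integer $J\ge\max(4,4/\varepsilon)$. Since $E_2L=s_1/s_2$, the function $L^{4/J}$ is integrable under both densities. At least $n_1$ draws have $L\ge x/n_2$. Otherwise $n_2+1$ draws would have $\hat p>n_2/(n_2+1)$, contradicting $\sum\hat p=n_2$. So for $n_1\ge J$,
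\[
 (x/n_2)^4\le\sum_S\prod_{(i,j)\in S}L(\omega_{ij})^{4/J},
\]
where $S$ runs over the sets of $J$ distinct indices. Independence gives $Ex^4=O(n^{J+4})$.

Let $A=\{|N|\le m/4,\ |B-m|\le m/4\}$. A sum of $n$ independent terms, each confined to an interval of length one, deviates from its mean by at least $u$ with probability at most $2e^{-2u^2/n}$ \citep{hoeffding}. As $m$ is proportional to $n$, $P(A^c)$ is exponentially small. By Cauchy--Schwarz, $E[(x-1)^2\mathbf 1_{A^c}]=o(1/n)$.

On $A$ we have $M\ge m/2$ by \eqref{key}. Thus $\rho=(m/M)^2\mathbf 1_A$ lies in $[0,4]$ and tends to $1$ in probability, so $E(\rho-1)^2\to0$. Also $EN^4=O(n^2)$, since $N$ is a centred sum of independent bounded terms. Therefore
\[
 \big|E[(x-1)^2\mathbf 1_A]-E(N/m)^2\big|
 \le m^{-2}\big\{EN^4\,E(\rho-1)^2\big\}^{1/2}=o(1/n).
\]
This proves the expansion.

Conversely, suppose $Ex^2<\infty$ for some $n_1,n_2$, and let $\Lambda=\min_jL(\omega_{1j})$. The fixed point equation gives
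\[
 \frac{n_1x}{\Lambda}\ge\sum_j\hat p(\omega_{1j})=\sum_j\big(1-\hat p(\omega_{2j})\big)
 \ge\frac{L(\omega_{21})}{x+L(\omega_{21})}.
\]
Choose $c>0$ such that the event $\{L(\omega_{21})\ge c\}$ has positive probability. This event is independent of $\Lambda$, and on it $\Lambda\le n_1x(1+x/c)$. Hence $E\Lambda<\infty$. By Markov's inequality,
\[
 P(L(\omega_{11})>z)^{n_1}=P(\Lambda>z)\le E\Lambda/z\qquad(z>0),
\]
so $E_1L^\varepsilon<\infty$ for $0<\varepsilon<1/n_1$.
\end{proof}

The second case occurs, for example, when $q_1$ is standard Cauchy and $q_2$ is standard normal. The first order formulation is therefore needed for Proposition \ref{prop:main} to be meaningful for all positive densities. Whenever the exact RMSE of $\hat r_{opt}^{(\phi^*)}$ is finite at some sample size, Propositions \ref{prop:main} and \ref{prop:exact} show that $\phi^*$ also minimizes $\lim_n nE(\hat r_{opt}^{(\phi)}/r-1)^2\in[0,\infty]$ over the whole family.

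\end{document}
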